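# Equal-Weight Stochastic Integration Rules of Arbitrary Degree for Finite and Infinite Regions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Unbiased integration rules of every polynomial degree are constructed in the form of ordinary Monte Carlo averages. Each point has exactly the prescribed sampling distribution, and only the dependence between the points is changed. The variance is at most $1+\epsilon$ times that of independent sampling with the best polynomial control variate. For the uniform distribution on any convex body in $\mathbb R^m$, the number of points needed is determined up to a factor depending only on $m$ and $\epsilon$. It has the same order as for deterministic equal-weight rules with points in the body. On infinite regions, degrees above one require importance sampling. For the Normal weight in a fixed dimension $m$, with a scaled Student-t sampling density, $O(d^m)$ points give degree $d$, and this order is optimal. For fixed degree, polynomially many points in $m$ suffice for convex bodies and, with another sampling density, for the Normal weight.

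**Key Words:** Monte Carlo, antithetic variates, moment matching, equal-weight cubature, complete mixability.

**AMS Subject Classifications:** 65C05, 65D30, 65D32, 41A55.

## 1 Introduction

Many statistical calculations reduce to an integral

$$I(f)=\int_{\mathbb R^m}f(x)w(x)\,dx,$$

where $w$ is a probability density, such as a Normal model for a posterior or the uniform density on a bounded region. The usual Monte Carlo estimate is

$$I_N(f)=\frac1N\sum_{i=1}^N f(X_i)\frac{w(X_i)}{p(X_i)},\tag{1}$$

with points drawn from a sampling density $p$. Simple Monte Carlo is the case $p=w$. The estimate is unbiased whether or not the points are independent, and independent repetitions supply a standard error.

Haber (1969) studied unbiased formulas that are also exact for all polynomials of degree at most $d$. He constructed such formulas with equal coefficients for degrees up to three. Siegel and O'Brien (1985) obtained higher degrees on an interval by allowing each coefficient to depend on all of the points, as Ermakov and Zolotukhin (1960) had done for general function spaces. Genz and Monahan (1998) carried this approach to infinite regions, as a refinement of importance sampling for Normal and Student-t weights. Their rules of degrees three and five have unbounded coefficients, which can be negative.

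We show that the coefficients in (1) need not be changed at all. Let $d\ge1$ and $0<\epsilon\le1$. We construct dependent points, each with density exactly $p$, such that (1) is exact for degree $d$ with probability one and

$$\operatorname{Var}I_N(f)\le\frac{1+\epsilon}{N}\min_{\deg P\le d}\operatorname{Var}_p\frac{(f-P)w}{p}\tag{2}$$

whenever the right side is finite. The main cases are as follows.

- If $w$ has bounded support and is bounded below on some cube, we can take $p=w$ and any sufficiently large $N$. Thus Haber's equal-coefficient formulas exist in every degree and dimension (Theorem 2).
- If $p=w$ is uniform on a convex body $\Omega$, the least $N$ is within factors depending only on $m$ and $\epsilon$ of
$$\Lambda_d(\Omega)=\max_{\deg P\le d}\frac{\max_\Omega P^2}{I(P^2)}.$$
Even a deterministic equal-weight rule with points in $\Omega$ needs this order of points (Theorem 3).
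- If $w$ is Normal and $p$ is Student-t with scale $\sqrt d$, then $O(d^m)$ points suffice for fixed $m$, $\epsilon$ and degrees of freedom. No rule of degree $d$ has a smaller order (Theorem 4).
- For convex bodies, and for the Normal weight with a different $p$, it suffices to have $N\ge(m+d)^{Cd}\epsilon^{-C}$, with $C$ absolute (Theorem 2).

These rules extend the antithetic variates of Hammersley and Morton (1956). Making one sum of identically distributed variables constant is the complete mixability problem of Wang and Wang (2011); see also Puccetti, Wang and Wang (2013). Here all polynomial sums up to degree $d$ must be constant together.

Deterministic equal-weight rules exist in great generality (Seymour and Zaslavsky, 1984; Kane, 2015). Their optimal size was found for an interval by Bernstein (1937), for spheres by Bondarenko, Radchenko and Viazovska (2013), and for balls and simplices by Dai and Feng (2019). On a sphere a random rotation makes such a rule unbiased, but our regions have no transitive symmetry of this kind. For general convex bodies we know of no earlier proof even of the deterministic part of Theorem 3. Recent randomized methods fit positive, unequal weights to sampled points (Migliorati and Nobile, 2022; Neumayer, Schäfer and Ullrich, 2026), or control the bias on a finite partition (arXiv:2612.29774).

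Our construction chooses the points one binary digit at a time. Two teams of points take turns, and the integration error made by one team is cancelled by biasing the next digits of the other. This combines error feedback, familiar from sigma-delta quantization (Daubechies and DeVore, 2003), with the martingale approach to balanced sampling of Deville and Tillé (2004).

It is convenient to absorb $w/p$ into the integrand. Let $\mu$ be the sampling distribution, and let $V$ be a finite-dimensional space of bounded Borel functions on a set carrying $\mu$. An *$N$-point rule for $V$* is a family $X_1,\dots,X_N$, each with law $\mu$, such that $N^{-1}\sum v(X_i)=\mu(v)$ almost surely for $v\in V$. It has *variance factor* $A$ if

$$\operatorname{Var}\Big(\frac1N\sum f(X_i)\Big)\le\frac AN\min_{v\in V}\operatorname{Var}_\mu(f-v)\qquad(f\in L^2(\mu)).$$

We write $\operatorname{osc}_B f=\sup_{x,y\in B}|f(x)-f(y)|$. The constant $C$ may change from line to line, and its dependence is specified in each section.

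## 2 Stochastic Rules from Alternating Corrections

The points will be limits of probability measures, which we call *particles*. A passive particle is a point mass. An active particle has a box $B$ (a closed segment or parallelepiped), a division of $B$ into congruent halves $B^\pm$, and a bias $c\in[-1,1]$. It is uniform on each half and gives the halves masses $(1\pm c)/2$. If $f_B$ is the mean of $f$ over $B$, the particle integrates $f$ to

$$f_B+c\Delta(f),\qquad \Delta(f)=(f_{B^+}-f_{B^-})/2.$$

Every initial box has a fixed schedule of bisections, under which diameters tend to zero. We assume that the functions in $V$ are continuous on the boxes. Let $S(f)$ be the sum of the integrals of $f$ over all $N$ particles.

We start with possibly random particles $\beta_1,\dots,\beta_N$ of bias zero, and give the active ones initial biases $c_i$. We require

$$E\sum\beta_i=N\mu,\qquad E(c_i\mid\beta_i)=0,\qquad S(v)=N\mu(v)\quad(v\in V).\tag{3}$$

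The active particles are divided into two teams, which alternate. A *turn* consists of two operations.

1. The moving team draws signs $s_i$ with means $c_i$. Each of its boxes is replaced by the half $B_i^{s_i}$, with bias zero.
2. Corrections $\gamma_i$ with mean zero are added to the biases of the other team. They keep the biases in $[-1,1]$ and restore $S(v)=N\mu(v)$ for $v\in V$.

Both means are conditional on the history before the turn. Thus every particle is a measure-valued martingale, and it converges weakly to a point mass at some $X_i$. Bounded convergence for continuous test functions shows that the current particle is the conditional law of $X_i$ given the history.

By (3), the law of $X_i$ given $\beta_i$ is $\beta_i$, and the laws of the $X_i$ average to $\mu$. After an independent random permutation, each point has law $\mu$. Continuity gives $\sum v(X_i)=N\mu(v)$ for $v\in V$.

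To control the variance, suppose that for some $\eta>0$ and every $f\in L^2(\mu)$, writing $\Delta_i=\Delta_i(f)$, the initial state satisfies

$$\operatorname{Var}\sum\beta_i(f)\le(1+\eta)^2\sum\operatorname{Var}\beta_i(f),\qquad E\Big(\sum c_i\Delta_i\Big)^2\le\eta^2E\sum\Delta_i^2.\tag{4}$$

Suppose also that in every turn, conditionally on the history,

$$E\Big(\sum(s_i-c_i)\Delta_i\Big)^2\le(1+\eta)^2\sum\Delta_i^2,\qquad E\Big(\sum\gamma_i\Delta_i\Big)^2\le\eta^2\sum\Delta_i^2.\tag{5}$$

The first inequality concerns the moving team, and the second concerns the other team.

Given $\beta_i$, an active $X_i$ is uniform on its initial box. The successive numbers $\pm\Delta_i(f)$ are the increments of the dyadic martingale for $f(X_i)$, so their mean squares sum to $E\operatorname{Var}_{\beta_i}f$. Adding $\operatorname{Var}\beta_i(f)$ and summing over all particles gives

$$\sigma^2:=\sum\operatorname{Var}f(X_i)\le N\mu(f^2).$$

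Now $S(f)$ is a martingale converging in $L^2$ to $\sum f(X_i)$. Its centered initial value and each of its increments is the sum of a drawing term and a correction term. By (4) and (5), the drawing terms have total mean square at most $(1+\eta)^2\sigma^2$. Each bisection receives at most two corrections, including the initial one, so the correction terms have total mean square at most $2\eta^2\sigma^2$. Orthogonality of martingale increments and Minkowski's inequality give

$$\operatorname{Var}\sum f(X_i)\le(1+3\eta)^2N\mu(f^2).$$

Applying this to $f-v-\mu(f-v)$ proves our basic tool.

**Proposition 1** *If (3) and (4) hold, and every turn can be carried out with (5), then the randomly permuted limit points form an $N$-point rule for $V$ with variance factor $(1+3\eta)^2$.*

## 3 Stochastic Rules of Arbitrary Degree

In this section $C$ is absolute and $0<\eta\le1/2$. We first need a way to draw balanced signs. It is a variant of the walks of Deville and Tillé (2004) and Lovett and Meka (2015). Harshaw et al. (2024) study a related compromise between balance and variance.

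Let $v_1,\dots,v_n\in\mathbb R^D$ have norms at most one. We move a point $y$ from $c\in[-1,1]^n$ to a vertex $s$ of the cube. A coordinate is *live* until it reaches $\pm1$. We keep a subspace $\mathcal S$, initially $\mathbb R^D$. Whenever it contains a unit vector $u$ with

$$\sum_{i\text{ live}}(u\cdot v_i)^2<1/\eta,$$

we record $u$ and replace $\mathcal S$ by $\mathcal S\cap u^\perp$. When no such vector remains, $y$ performs standard Brownian motion in a subspace until another coordinate reaches $\pm1$. This subspace consists of the increments that are supported on live coordinates and preserve $\sum y_i\,u\cdot v_i$ for all $u\in\mathcal S$.

Let $\Pi$ be the orthogonal projection onto these increments. For live $i$,

$$1-\Pi_{ii}=\max_{u\in\mathcal S,\,|u|=1}\frac{(u\cdot v_i)^2}{\sum_{j\text{ live}}(u\cdot v_j)^2}\le\eta,$$

where an empty maximum is zero. The lifetime $\tau_i$ therefore satisfies $(1-\eta)E\tau_i\le1-c_i^2$. Since $\Pi$ is a projection supported on live coordinates, $\operatorname{Var}\sum a_is_i\le\sum a_i^2E\tau_i$.

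The recorded vectors eventually form an orthonormal basis. The component of $e=\sum(s_i-c_i)v_i$ along such a vector accumulates only after it is recorded. This component is at most $2\sqrt{n/\eta}$ in modulus, by the Cauchy–Schwarz inequality. Its conditional mean square is at most $2/\eta$, by the same lifetime bound. Using $(1-\eta)^{-1}\le(1+\eta)^2$, we obtain the following.

**Lemma 1** *There are signs with $Es_i=c_i$ such that, for all real $a_i$,*

$$\operatorname{Var}\sum a_is_i\le(1+\eta)^2\sum(1-c_i^2)a_i^2,$$

*and such that $|e|^2\le4Dn/\eta$ almost surely and $E|e|^2\le2D/\eta$.*

The lemma also provides *balanced samples* from any distribution. Let $\psi$ map the sample space into the unit ball of $\mathbb R^{D'}$. Partition that ball into sets of diameter at most $1/n$, labelled by strings of $k=\lceil D'\log_2(5n)\rceil$ bits.

Choose the labels of $\psi(z_1),\dots,\psi(z_n)$ one bit at a time by Lemma 1. Take $c_i$ to be the conditional mean of the next bit, and $v_i$ to be half the difference of the two conditional means of $\psi$, or zero if the bit is forced. Finally draw the $z_i$ independently, given their labels. Each $z_i$ has the required law. Summing martingale increments, with $e=\sum(\psi(z_i)-E\psi)$, gives

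$$\operatorname{Var}\sum g(z_i)\le(1+\eta)^2n\operatorname{Var}g,\quad |e|\le2k\sqrt{D'n/\eta}+1,\quad E|e|^2\le2kD'/\eta+1\tag{6}$$

for every square integrable $g$.

We now construct the rules. Let $\pi$ be a distribution on segments $z$, and let $\sigma_z$ be the uniform law on $z$. Write $f_z(t)$, $0\le t\le1$, for the restriction of $f$ to $z$, parametrized affinely. Assume that $f_z\in C^2$ for $f\in V$, and that for some $0<\theta\le1\le H$,

$$\mu\ge\theta\int\sigma_z\,d\pi,\qquad \operatorname{osc}f,\ |f_z'|,\ |f_z''|\le H\|f\|,\qquad \|f\|^2:=\iint_0^1f_z'(t)^2\,dt\,d\pi.\tag{7}$$

Then $\|\cdot\|$ is a Euclidean norm on $V$ modulo constants. We use $|\cdot|$ for its dual, and put $D=\dim V$, $q=\lceil10H\rceil$ and $n=\lfloor\theta N/2\rfloor$.

Cut each segment into $q$ equal pieces, retaining the parameter $t$. Each team is a balanced sample of $n$ pieces, with the segment distributed as $\pi$ and the piece chosen uniformly. The map $\psi$ records two objects, both divided by $2H^2$:

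- the functional taking $f$ to its mean on the piece minus $\mu(f)$;
- the quadratic form taking $f$ to the mean of $f_z'^2$ on the piece.

Their Euclidean norms before division are at most $H$ and $H^2$, and $D'\le D+D^2$. The $N-2n$ passive points are a balanced sample from the normalized remainder of $N\mu$, with $\psi$ recording $(f(x)-\mu(f))/(2H^2)$. The three samples are independent.

Put $Y=2DH/(\theta\eta)$. By (6), their errors are at most $Y^C\sqrt N\log N$, with mean squares at most $Y^C\log N$. Take $N\ge Y^{C'}$, where $C'$ is a sufficiently large absolute constant. Then the average quadratic form of each team is at least $\frac34\|f\|^2$.

At any later time, the boxes of a team have a common parameter length $h$. The number $4\Delta_i(f)/h$ is an average of $f_z'$ over the current box. It differs from $f_z'$ anywhere on the initial piece by at most $\|f\|/10$. Consequently, whatever signs have been drawn,

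$$|\Delta_i|\le hH/4,\qquad\sum_i\Delta_i(f)^2\ge h^2n\|f\|^2/64.$$

For a functional $e$ on $V$ modulo constants, the least-norm solution of $\sum\gamma_i\Delta_i=-e$ is linear in $e$. Inverting the Gram matrix gives

$$\max|\gamma_i|\le\frac{16H|e|}{hn},\qquad\sum\gamma_i^2\le\frac{64|e|^2}{h^2n}.\tag{8}$$

Initially, use (8) to let the first team cancel the integration errors of the second team and the passive points. Let the second team cancel the error of the first. In each case the error has mean zero and is independent of the correcting team, so (3) holds. As $h=1/q$, our choice of $N$ makes all initial biases at most $1/2$ in modulus. It also makes $E\sum c_i^2\le\eta^2/2$ for each team, conditionally on its boxes. The Cauchy–Schwarz inequality and (6) give (4).

In a turn, apply Lemma 1 with $v_i=\Delta_i/(hH)$, and cancel the error by (8). The other team's boxes have length at least $h/2$, so

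$$\max|\gamma_i|\le64H^2\sqrt{\frac D{\eta n}}\le\frac12,\qquad E\sum\gamma_i^2\le\frac{512H^2D}{\eta n}\le\eta^2.$$

Every bias is a sum of at most two corrections, and so remains in $[-1,1]$. Condition (5) follows, and Proposition 1 applies with $\eta=\epsilon/10$.

**Theorem 1** *Under (7), an $N$-point rule for $V$ with variance factor $1+\epsilon$ exists for every $N\ge(2DH/(\theta\epsilon))^C$.*

We check (7) in three cases.

First, suppose that $\mu$ has a density bounded below on a cube. Suppose also that the functions in $V$ are restrictions of real analytic functions on $\mathbb R^m$. Use the chords of the cube parallel to a randomly chosen axis. Then $\|f\|=0$ only for constant $f$, so $H$ is finite because $V$ is finite-dimensional. This covers polynomials on a bounded set, and the functions $P(x)(1+|x|^2)^{-d/2}$, $\deg P\le d$, on $\mathbb R^m$.

Second, let $\mu$ be uniform on a convex body $\Omega$, and let $V$ be the polynomials of degree at most $d$. By John's theorem we may assume that $\Omega$ lies between the centered balls of radii $1$ and $m$. Use the chord through a uniform point, parallel to a random axis, so that $\theta=1$.

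The set $\Omega'=(1-\frac1{2m})\Omega$ has measure at least $1/2$, and chords through it have length at least $1/m$. Thus

$$\|f\|^2\ge m^{-3}\int_{\Omega'}(\partial_jf)^2\,d\mu,$$

and $|\partial_jf|\le2m^{3/2}\|f\|$ on a set of measure at least $1/4$. The inequality of Brudnyi and Ganzburg (1973) states that

$$\max_\Omega|Q|\le(4m/\mu(F))^{\deg Q}\sup_F|Q|$$

for polynomials $Q$ and sets $F\subset\Omega$ of positive measure. It bounds $\nabla f$, and hence $\operatorname{osc}f$. Markov's derivative inequality on each chord then gives $H\le(m+d)^{Cd}$.

Third, let $w$ be standard Normal and $p=w(1+|x|^2)^{d/2}/Z$. Here $Z\le(m+d)^{Cd}$. The density $w$ is a mixture of uniform densities on centered balls with Chi$(m+2)$ radii. The radius lies in $[1,2\sqrt{m+2}]$ with probability at least $1/2$. Use chords of these balls, chosen as before, with $\theta=1/(2Z)$.

For $f=P(1+|x|^2)^{-d/2}$, the function $(1+|x|^2)^{d/2+1}\partial_jf$ is a polynomial of degree at most $d+1$. Choose a radius for which the conditional version of $\|f\|$ is at most $\|f\|$. The preceding argument bounds this polynomial on the unit ball by $(m+d)^{Cd}\|f\|$. We use Chebyshev's bound

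$$|Q(t)|\le(2|t|)^{\deg Q}\max_{[-1,1]}|Q|\qquad(|t|\ge1).\tag{9}$$

Together with Markov's inequality, it gives bounds of the same form for $f_z'$ and $f_z''$. On a line through the origin, the derivative of $f$ is $Q(r)(1+r^2)^{-d/2-1}$, where $\deg Q\le d$ because the terms of degree $d+1$ cancel. Integrating with (9) bounds $\operatorname{osc}f$ as well. Again $H\le(m+d)^{Cd}$.

Finally, when $p=w$, exactness for degree two implies $|X_i|^2\le NI(|x|^2)$, so $w$ must have bounded support. Since $D\le(m+1)^d$, these observations give the next theorem.

**Theorem 2** *Let $w$ be a probability density that is bounded below by a positive constant on some cube and has finite moments of order $d$. There are points with density $p$ for which (1) has degree $d$ and satisfies (2), for all sufficiently large $N$, in each of the following cases:*

*(a) $w$ has bounded support and $p=w$;*

*(b) $p$ is proportional to $w(1+|x|^2)^{d/2}$.*

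*If $w$ is uniform on a convex body in (a), or standard Normal in (b), every $N\ge(m+d)^{Cd}\epsilon^{-C}$ is sufficient. For $d\ge2$, the choice $p=w$ is impossible when the support is unbounded.*

## 4 Stochastic Rules with Local Corrections

To obtain the optimal dependence on the degree, we correct errors near the places where they occur. Partition the sample space into finitely many cells $\Omega_a$ with masses $\mu_a>0$. Let $U=[-\frac12,\frac12]^m$, and choose invertible affine maps $T_a$ with $T_aU\subset\Omega_a$. Write $f_a=f\circ T_a$, and let $\sigma_a$ be uniform on $T_aU$.

Call a nonnegative matrix $\Phi$ *$K$-admissible* if

$$\sum_b\Phi_{ab}\le K,\qquad\sum_a\mu_a\Phi_{ab}\le K\mu_b.$$

These constants multiply under matrix products. Assume that there are a constant $K$, a function $J(\delta)$, and seminorms $H_a$ on $V$, such that the following conditions hold for all $f\in V$.

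**(L1)** The restriction of $\mu$ to $\Omega_a$ is at least $\mu_a\sigma_a/K$.

**(L2)** There is a tree on the cells, with degrees at most $K$, such that $\operatorname{osc}_{\Omega_a\cup\Omega_b}f\le KH_a(f)$ whenever $b$ equals or is adjacent to $a$. For each $\delta>0$, the cell $\Omega_a$ has a partition into at most $J(\delta)$ Borel parts, independent of $f$, with oscillation at most $\delta H_a(f)$ on each part.

**(L3)** The function $f_a$ is $C^2$ on $U$, with first and second partial derivatives bounded by $KH_a(f)$.

**(L4)** For a fixed $K$-admissible $\Phi$, we have $H_a(f)\le\sum_b\Phi_{ab}\int_U|\nabla f_b|$.

Here $C$ depends only on $m$ and $K$. We choose a large integer $q$, then a larger number $N_0$, and assume that $N\mu_a\ge N_0$ for all $a$.

Cut $U$ into $q^m$ equal subcubes. For each cell, team, subcube and index $j\in\{1,\dots,m\}$, create $\lfloor N\mu_a/(4Kmq^{m+1})\rfloor$ *groups* of $q$ particles, all uniform on the image of that subcube. Each team has $n_a$ particles in cell $a$, where

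$$N\mu_a/(8K)\le n_a\le N\mu_a/(4K).$$

At its turn number $l=0,1,\dots$, a group with index $j$ bisects direction $j+l$ modulo $m$. All directions are therefore equally represented at every turn. The side being bisected has length $h=2^{-\lfloor l/m\rfloor}/q$ in the coordinates of $U$. Particles in a group will always share a bias.

By (L1), the remainder $N\mu-\sum2n_a\sigma_a$ is a positive measure with mass at least $N\mu_a/2$ in cell $a$. Its total mass is an integer. Root the tree and work inward from the leaves, letting each cell borrow less than one unit from its parent to make its own mass an integer. The root then has integer mass too.

In each cell, list the parts supplied by (L2) for $\delta=q^{-2}$, followed by the borrowed mass. Divide this list consecutively into measures of mass one. All but at most $J(q^{-2})$ of these measures lie in a single part. Draw one passive point independently from each.

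We next describe the corrections. For a group $G$, put $\Delta_G=\sum_{i\in G}\Delta_i$. For the correcting team define

$$A_b(f)=\frac1{hn_b}\sum_{G\text{ in cell }b}|\Delta_G(f)|.$$

If particle $i$ bisects direction $j$, then (L3) gives

$$|4\Delta_i(f)/h-\partial_jf_b(z)|\le CH_b(f)/q\tag{10}$$

for every $z$ in its initial subcube. Hence $\int_U|\nabla f_b|\le4mA_b+CH_b/q$. Substitute this in (L4) and iterate. For large $q$,

$$H_a\le\sum_b\Psi_{ab}A_b,\qquad\Psi=4m\sum_{r\ge0}(C/q)^r\Phi^{r+1},\tag{11}$$

and $\Psi$ is $C$-admissible.

Suppose that the error to be cancelled is a sum of conditionally independent, mean-zero functionals. Suppose each is assigned to a cell $a$ and has a number $\alpha$, fixed before the draw, such that

$$|e(f)|\le\alpha hH_a(f)\quad(f\in V),\qquad\sum_{e\text{ assigned to }a}(\alpha+\alpha^2)\le Cn_a/q.\tag{12}$$

By (11) and the Hahn–Banach theorem, each $e$ has a representation $\sum_Gt_G\Delta_G$ on $V$, with $|t_G|\le\alpha\Psi_{ab}/n_b$ for $G$ in cell $b$. Choose the coefficient vector of least Euclidean norm subject to these bounds, and subtract its conditional mean. Since $Ee=0$, this is still a representation of $e$, and the bounds at most double.

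Add $-t_G$ to every bias in $G$, and sum over the errors. The total correction is bounded by

$$\frac Cq\sum_a\frac{n_a\Psi_{ab}}{n_b}\le\frac Cq\le1.$$

For any $f\in L^2(\mu)$, the Cauchy–Schwarz inequality gives

$$\Big(\sum_Gt_G\Delta_G(f)\Big)^2\le C\alpha^2\sum_b\frac{\Psi_{ab}}{n_b}\sum_{i\text{ in cell }b}\Delta_i(f)^2.$$

Independence, (12) and admissibility now imply

$$E\Big(\sum\gamma_i\Delta_i(f)\Big)^2\le\frac Cq\sum\Delta_i(f)^2.\tag{13}$$

Initially $h=1/q$, and the errors are $f(X_i)-Ef(X_i)$ for the passive points. We can take $\alpha=1/q$, except for at most $J(q^{-2})$ points per cell, for which $\alpha=Kq$. Thus (12) holds when $N_0$ is large. Let the first team cancel these errors.

In a turn, the groups draw their signs independently. A group with bias $c$ rounds $q(1+c)/2$ randomly, without bias, to a neighboring integer. It places that many plus signs uniformly at random. Then $|\sum_G(s_i-c)|\le2$, and (10) gives

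$$\Big|\sum_{i\in G}(s_i-c)\Delta_i(f)\Big|\le ChH_a(f)\qquad(f\in V).$$

The other team's side length is at least $h/2$, and there are $n_a/q$ groups in cell $a$. So (12) holds with $\alpha=C$.

The covariance matrix of a group's signs is exchangeable and has trace at most $q$. Its eigenvalue on constant vectors is at most $4/q$, and the other eigenvalues are at most $q/(q-1)$. With (13), this proves (4) and (5) for $\eta=C/\sqrt q$. Each bias receives only one correction before it is used, so Proposition 1 applies.

**Proposition 2** *Under (L1)–(L4), there is $N_0=N_0(m,K,J,\epsilon)$ such that an $N$-point rule for $V$ with variance factor $1+\epsilon$ exists for every $N\ge N_0/\min_a\mu_a$.*

Analyticity makes these conditions easier to check. Fix $R\ge1$, and put

$$U^*=[-R,R]^m,\qquad\mathcal D=\{z\in\mathbb C^m:|z_j|<2R\},\qquad g_a(f)=\max_{U^*}|\nabla f_a|.$$

For every $\delta>0$ there is $C_\delta$, depending also on $m$ and $R$, such that

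$$\max_{U^*}|\nabla F|\le\delta\operatorname{osc}_{\mathcal D}F+C_\delta\int_U|\nabla F|$$

for holomorphic $F$. Otherwise, normalize a sequence of counterexamples by $F(0)=0$ and $\operatorname{osc}_{\mathcal D}F=1$. Montel's theorem gives a limit that is constant on $U$ but not on $U^*$, which is impossible. Taking $\delta=1/(2K)$ and iterating as in (11) proves the (L4) assertion below. Cauchy's estimates prove the rest.

**Lemma 2** *Suppose that the $f_a$ are holomorphic on $\mathcal D$ and*

$$\operatorname{osc}_{\mathcal D}f_a\le H_a(f)\le\sum_b\Gamma_{ab}g_b(f)\qquad(f\in V),\tag{14}$$

*where $\Gamma$ is $K$-admissible. Then (L3) and (L4) hold with a constant depending only on $m$, $R$ and $K$. The oscillation and subdivision bounds in (L2) hold for subsets of $T_aU^*$, with the same dependence.*

## 5 Stochastic Rules for Convex Regions

Let $\mu$ be uniform on a convex body $\Omega$, and let $V$ be the polynomials of degree at most $d$. Constants now depend only on $m$. The metric, doubling property and peak polynomials below follow ideas of Dubiner (1995) and Dai and Prymak (2024). We include proofs of the versions that we need.

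Let $\mathcal L$ be the set of affine functions with $0\le\ell\le1$ on $\Omega$, and define

$$\rho(x,y)=\max_{\ell\in\mathcal L}\big|\sqrt{\ell(x)}-\sqrt{\ell(y)}\big|.$$

The closed balls $B(x,r)\subset\Omega$ are defined by linear inequalities, so they are convex. For $t\ge1$,

$$B(x,tr)\subset x+t^2(B(x,r)-x),\qquad\mu(B(x,tr))\le t^{2m}\mu(B(x,r)).\tag{15}$$

Indeed, take $y\in B(x,tr)$ and $z=x+(y-x)/t^2$. If $\ell(x)=u^2$ with $u\ge0$, then $\ell(z)\le u^2+2ur/t+r^2\le(u+r)^2$. Concavity of the square root gives $\sqrt{\ell(z)}\ge u-r$.

For $x\in\Omega$ and $r>0$, we claim that there is a *peak polynomial* $P$ of degree at most $r$ with

$$P(x)=1,\qquad0\le P(y)\le\min\{1,\ C(1+r\rho(x,y))^{-4m-1}\}\quad(y\in\Omega).\tag{16}$$

Suppose first that $r\ge1$, and let $1\le2^j\le r$. By (15), the annulus $2^j\le r\rho(x,y)<2^{j+1}$ is covered by at most $C$ balls of radius $2^{j-1}/r$ centered in it. For each ball, choose $\ell$ attaining the distance from $x$ to its center. Write $1-2\ell(y)=\cos\alpha$ and $1-2\ell(x)=\cos\alpha_0$, with both angles in $[0,\pi]$. On the ball, $|\alpha-\alpha_0|\ge2^j/r$.

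The expression

$$1-\frac1{4n}\sum_{k=1}^n(\cos k\alpha-\cos k\alpha_0)^2$$

is a polynomial in $y$ of degree at most $2n$. It takes values in $[0,1]$ and equals one at $x$. For $n\ge2$, the average of $\cos^2k\alpha$ has a positive absolute lower bound, because $\cos^2t+\cos^22t$ does. Summing geometric series bounds the modulus of the average of $\cos k\alpha\cos k\alpha_0$ by $C/(n|\alpha-\alpha_0|)$. Thus the polynomial is at most $1-1/C$ on the ball when $n=\lceil Cr2^{-j}\rceil$.

Raise it to the power $\lceil C(j+1)\rceil$, and multiply over all balls and all $j$. The product satisfies (16) and has degree at most $Cr\sum(j+1)2^{-j}\le Cr$. Replacing $r$ by $r/C$ proves the claim, with $P=1$ when $r/C<1$.

Choose a maximal set of points $x_a$ with distances $\rho_{ab}=\rho(x_a,x_b)>1/d$ for $a\ne b$. There is a partition with

$$B(x_a,1/(2d))\subset\Omega_a\subset B(x_a,1/d).$$

By (15), at most $Ct^{2m}$ indices $b$ satisfy $1+d\rho_{ab}\le t$, and $\mu_b\le C(1+d\rho_{ab})^{2m}\mu_a$. Summation over dyadic annuli shows that

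$$\Gamma_{ab}=C(1+d\rho_{ab})^{-4m-1}$$

is admissible with a constant depending only on $m$.

Join $a$ and $b$ when their balls of radius $1/d$ meet. This graph is connected and has bounded degrees, and we use any spanning tree. John's theorem and (15) provide affine maps with

$$T_aU\subset B(x_a,1/(2d)),\qquad B(x_a,3/d)\subset T_aU^*,$$

where $R$ depends only on $m$. This gives (L1), and $T_aU^*$ contains $\Omega_a$ and its neighbors. It remains to prove (14) for $H_a(f)=\operatorname{osc}_{\mathcal D}f_a$.

We use the Bernstein–Walsh inequality in the following form. If a polynomial $F$ of degree at most $r$ has modulus at most one on $[-1,1]^k$, then

$$|F(z)|\le\exp\Big(r\sum|z_j|\Big)\qquad(z\in\mathbb C^k).\tag{17}$$

Write $T_az=y+\sum z_jv_j$. Both points $y\pm v_j/2$ are within distance $1/d$ of $y$. Using the sign for which $\ell$ decreases gives

$$|\ell(y+v_j)-\ell(y)|\le4\sqrt{\ell(y)}/d\qquad(\ell\in\mathcal L).$$

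Let $o$ be the centroid of $\Omega$, so that $\ell(o)\ge1/(m+1)$ whenever $\ell\in\mathcal L$ and $\max_\Omega\ell=1$. For a small $\kappa=\kappa(m)>0$, consider

$$\Theta(s,u)=y+\Big(\sum s_j^2+u^2\Big)(o-y)+\kappa d\sum s_jv_j.$$

For real $(s,u)$ with $|s|^2+u^2\le1/2$, every such $\ell$ satisfies

$$\ell(\Theta)\ge\frac{\ell(y)}2+\frac{|s|^2}{m+1}-4\kappa\sqrt m\,|s|\sqrt{\ell(y)}\ge0.$$

Hence $\Theta(s,u)\in\Omega$. For complex $z$, the choices $s=z/(\kappa d)$ and $u^2=-\sum s_j^2$ give $\Theta(s,u)=T_az$. Applying (17) to $F\circ\Theta$ on a fixed small cube yields

$$|F(T_az)|\le\exp(Cr|z|/d)\max_\Omega|F|\qquad(\deg F\le r).\tag{18}$$

Let $P_a$ be a peak polynomial at $x_a$ with $r=\kappa'd$, where $\kappa'\le1/2$ is a sufficiently small constant. By (18) and Cauchy's estimates, $|P_a\circ T_a-1|\le1/2$ on $\mathcal D$.

For $x\in\Omega$, the segment from $x_a$ to $x$ meets only cells with $\rho_{ab}\le\rho(x_a,x)+1/d$. The difference $|f(x)-f(x_a)|$ is at most the sum of the oscillations on those cells, and each oscillation is at most $Cg_b(f)$. Applying (18) to $(f-f(x_a))P_a$ therefore gives

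$$H_a(f)\le C\max_\Omega|(f-f(x_a))P_a|\le\sum_b\Gamma_{ab}g_b(f).$$

This is (14). Lemma 2 and Proposition 2 provide rules for all $N\ge C(m,\epsilon)/\min\mu_a$.

We next identify $\min\mu_a$. By (16),

$$\mu_a/4\le\mu(P_a^2)\le C\mu_a,$$

so $\Lambda_d\ge1/(C\min\mu_a)$. Conversely, suppose that $|f|$ attains its maximum value one at $x\in\Omega_a$. By (18), $g_a(f)\le C$. Hence $|f|\ge1/2$ on the subset $x+(\Omega_a-x)/C$ of $\Omega$, and $\Lambda_d\le C/\min\mu_a$.

Finally, let $\xi$ be the probability measure of any equal-weight rule of degree $d$ with $N$ points in $\Omega$. Exactness for $P_b^2$ gives $\xi(\Omega_b)\le C\mu_b$. The cells with $d\rho_{ab}>t$ therefore contribute at most $Ct^{-4m-1}\mu_a$ to $\xi(P_a^2)$. But $\xi(P_a^2)\ge\mu_a/4$, so some cell with $d\rho_{ab}\le C$ contains a point of the rule. Thus $1/N\le C\mu_b\le C\mu_a$ for every $a$. We have proved matching bounds.

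**Theorem 3** *Let $\Omega\subset\mathbb R^m$ be any convex body. For every $d\ge1$ and every $N\ge C(m,\epsilon)\Lambda_d(\Omega)$, there are $N$ points, each uniform on $\Omega$, whose equal-weight average has degree $d$ and variance factor $1+\epsilon$. Every equal-weight rule of degree $d$ with points in $\Omega$, stochastic or deterministic, has $N\ge\Lambda_d(\Omega)/C(m)$.*

## 6 Stochastic Rules for the Normal Weight

Fix $\nu>0$, and put

$$\phi(x)=e^{-x^tx/2},\qquad\omega(x)=1+\frac{x^tx}{\nu d},\qquad\lambda=\frac{m+\nu}2.$$

We take $w$ proportional to $\phi$ and $p$ proportional to $\omega^{-\lambda}$. Thus $V$ consists of the functions $f=P\phi\omega^\lambda$ with $\deg P\le d$. Constants depend only on $m$ and $\nu$.

Each $\partial_jf$ has the form $Q\phi\omega^{\lambda-1}$ with $\deg Q\le d+3$. Let $M$ be the maximum of $|\nabla f|$ on $[-\sqrt d,\sqrt d]^m$. If $|x|_\infty=t\sqrt d$ with $t\ge1$, then (9), applied along the line through $0$ and $x$, gives

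$$|\nabla f(x)|\le C(2t)^{d+3}(1+mt^2/\nu)^\lambda e^{(m-t^2)d/2}M.$$

Choose an integer $A\ge2$, independent of $d$, so large that

$$|\nabla f(x)|\le e^{-td}M\qquad(t\ge A-1).\tag{19}$$

Tile $[-A\sqrt d,A\sqrt d]^m$ by cubes of side $h_0=1/(k\sqrt d)$, where $k$ is a large integer constant. Let $x_a$ be their centers, and set $T_az=x_a+h_0z$ and $R=2$. Use any spanning tree of face-adjacent tiles.

The tiles lying in $|x|_\infty\ge(A-1)\sqrt d$ form a *shell*, which contains a fixed fraction of all tiles. Divide the untiled exterior into parts of equal probability, and attach one part to each shell tile. These sets and the remaining tiles are our cells. Every $\mu_a$ lies between $d^{-m}/C$ and $Cd^{-m}$, and (L1) holds.

For large $k$, we have $\operatorname{Re}\omega\ge1/2$ on $T_a\mathcal D$, so $f_a$ is holomorphic on $\mathcal D$. Define

$$g^*=\max_bg_b(f),\qquad H_a(f)=\operatorname{osc}_{\mathcal D}f_a+e^{-d/2}g^*.$$

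We have $h_0M\le g^*$. Integrating (19) along rays from infinity gives $|f|\le Ce^{-d}g^*$ on the shell and the exterior. Together with Cauchy's estimates on the tiles, this proves the first assertion of (L2).

For the second assertion, only the exterior parts need attention. On them $|f|\le Ce^{-d/2}H_a(f)$, so no subdivision is needed unless $d\le2\log(C/\delta)$. In that case $\dim V$ is bounded in terms of $m$, $\nu$ and $\delta$. The evaluation functionals lie in a ball of radius $C$ in the dual of $(V,H_a)$. This ball can be divided into at most $(1+C/\delta)^{\dim V}$ sets of diameter at most $\delta$. Thus $J(\delta)$ can be chosen independently of $d$.

To prove (14), let $\Omega=[-2A\sqrt d,2A\sqrt d]^m$. A Taylor polynomial $\tilde\phi$ of degree at most $Cd$ satisfies $|\tilde\phi-\phi|\le|\phi|/2$ on the polydisc $|z_j|\le2A\sqrt d$. Hence $|Q\tilde\phi|$ and $|\partial_jf|$ are comparable, both on $\Omega$ and on $T_a\mathcal D$.

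Apply (16) to this cube, with $r=d$ and center $x_a$. The coordinate functions show that $d\rho(x_a,y)\ge\sqrt d\,|y-x_a|/C$. The resulting polynomial satisfies

$$|P_a(y)|\le C(1+\sqrt d\,|y-x_a|)^{-4m-1}\qquad(y\in\Omega).$$

Use (17) on the cube of half-side $A\sqrt d$ centered at $x_a$. First, together with Cauchy's estimates, it gives $|P_a|\ge1/2$ on $T_a\mathcal D$ when $k$ is large. Second, applied to $Q\tilde\phi P_a$, it gives

$$\sup_{T_a\mathcal D}|\partial_jf|\le C\max_{y\in\Omega}(1+\sqrt d\,|y-x_a|)^{-4m-1}|\partial_jf(y)|.$$

We have $h_0|\partial_jf|\le g_b$ on tile $b$, and $h_0|\partial_jf|\le e^{-d}g^*$ on the exterior. Also $|x_a-x_b|/h_0\le Cd$, so $e^{-d/2}\le C(1+|x_a-x_b|/h_0)^{-4m-1}$ for all $a$ and $b$. Therefore

$$H_a(f)\le C\sum_b(1+|x_a-x_b|/h_0)^{-4m-1}g_b(f).$$

This matrix is $C$-admissible, and Lemma 2 and Proposition 2 apply.

For a lower bound, suppose that a rule has fewer than $\binom{m+\lfloor d/2\rfloor}{m}$ points. Some nonzero polynomial of degree at most $d/2$ vanishes at all of them, and the rule fails on its square. This completes the proof of the result for the Normal weight.

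**Theorem 4** *Let $w$ be the standard Normal density on $\mathbb R^m$, and let $p$ be the Student-t density with $\nu>0$ degrees of freedom and scale $\sqrt d$. For every $d\ge1$ and every $N\ge C(m,\nu,\epsilon)d^m$, there are points, each with density $p$, for which (1) has degree $d$ and satisfies (2). Every rule of degree $d$ for $w$, with any coefficients, has at least $(d/2)^m/m!$ points.*

## 7 Implementation Details and Examples

Both constructions have the following form.

**Equal-Weight Stochastic Rule Algorithm**

1. **Input** $\mu$, $V$, $N$, an integrand $f$ and a number of turns $T$.
2. Form the two teams and draw the passive points.
3. Cancel the initial error on $V$ by setting the initial biases.
4. **Repeat**
   - (a) Draw signs for the moving team, bisect its boxes and reset its biases.
   - (b) Correct the biases of the other team.
   - (c) Exchange the roles of the teams.

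   **Until** $T$ turns have been made.
5. Draw each $X_i$ independently from its current particle.
6. **Output** $N^{-1}\sum f(X_i)$.

The output is exactly unbiased for every $T$, by the martingale property. Its error on $V$ is bounded by the oscillation on the final boxes, which decreases geometrically with $T$. The exact rules in the theorems are the limit $T\to\infty$. The integrand is used only in the last step, so the points can be reused for other integrands.

For an interval, the Legendre expansion gives $\Lambda_d=\sum_{j=0}^d(2j+1)=(d+1)^2$. Thus Bernstein's order $d^2$ can be attained with every point exactly uniform. For fixed $m$, the corresponding order is $d^{2m}$ for a cube and $d^{m+1}$ for a ball (see Ditzian and Prymak, 2016, for these values of $\Lambda_d$). By (15), $O(d^{2m})$ points suffice for every convex body.

For a Student-t weight with $\nu>d$ degrees of freedom, Theorem 2(b) gives a rule of degree $d$ whose coefficients are a constant multiple of $(1+|X_i|^2)^{-d/2}$. They are positive and bounded. The restriction $\nu>d$ is the one needed for the polynomials to be integrable.

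The variance factor cannot be smaller than one when $\mu$ has a density. To see this, give $f$ independent random signs on $k$ cells of equal probability. For any $N$ points, the square of their average has mean at least $1/N$ over the signs, whereas $\mu(f)^2$ has mean $1/k$. Some choice of signs therefore makes the variance of the rule at least $1/N-1/k$, although $\operatorname{Var}_\mu f\le1$. Letting $k\to\infty$ proves the assertion.

## 8 Concluding Remarks

Polynomial exactness can be added to Monte Carlo and importance sampling estimates, for the weights treated here, solely by making the points dependent. The resulting rules are unbiased and nearly match or improve on the best polynomial control variate. In a fixed dimension, on convex bodies and for the Normal weight, these properties cost only a constant factor in the number of points over the corresponding deterministic rules.

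We have not optimized the constants or tested the rules numerically. The constants in Theorems 3 and 4 involve a compactness argument and are not explicit. The best exponent of $m$ in Theorem 2 remains to be found.

## REFERENCES

Bernstein, S. N. (1937), Sur les Formules de Quadrature de Cotes et Tchebycheff, *C. R. Acad. Sci. URSS* **14**, pp. 323-327.

Bondarenko, A., Radchenko, D. and Viazovska, M. (2013), Optimal Asymptotic Bounds for Spherical Designs, *Ann. of Math.* **178**, pp. 443-452.

Brudnyi, Yu. A. and Ganzburg, M. I. (1973), On an Extremal Problem for Polynomials in $n$ Variables, *Math. USSR-Izv.* **7**, pp. 345-356.

Dai, F. and Feng, H. (2019), Chebyshev-Type Cubature Formulas for Doubling Weights on Spheres, Balls, and Simplexes, *Trans. Amer. Math. Soc.* **372**, pp. 7425-7460.

Dai, F. and Prymak, A. (2024), Optimal Polynomial Meshes Exist on any Multivariate Convex Domain, *Found. Comput. Math.* **24**, pp. 989-1018.

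Daubechies, I. and DeVore, R. (2003), Approximating a Bandlimited Function Using Very Coarsely Quantized Data, *Ann. of Math.* **158**, pp. 679-710.

Deville, J.-C. and Tillé, Y. (2004), Efficient Balanced Sampling: The Cube Method, *Biometrika* **91**, pp. 893-912.

Ditzian, Z. and Prymak, A. (2016), On Nikol'skii Inequalities for Domains in $\mathbb R^d$, *Constr. Approx.* **44**, pp. 23-51.

Dubiner, M. (1995), The Theory of Multi-Dimensional Polynomial Approximation, *J. Anal. Math.* **67**, pp. 39-116.

Ermakov, S. M. and Zolotukhin, V. G. (1960), Polynomial Approximations and the Monte-Carlo Method, *Theory Probab. Appl.* **5**, pp. 428-431.

Genz, A. and Monahan, J. (1998), Stochastic Integration Rules for Infinite Regions, *SIAM J. Sci. Comput.* **19**, pp. 426-439.

Haber, S. (1969), Stochastic Quadrature Formulas, *Math. Comp.* **23**, pp. 751-764.

Hammersley, J. M. and Morton, K. W. (1956), A New Monte Carlo Technique: Antithetic Variates, *Proc. Cambridge Philos. Soc.* **52**, pp. 449-475.

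Harshaw, C., Sävje, F., Spielman, D. A. and Zhang, P. (2024), Balancing Covariates in Randomized Experiments with the Gram–Schmidt Walk Design, *J. Amer. Statist. Assoc.* **119**, pp. 2934-2946.

Kane, D. M. (2015), Small Designs for Path-Connected Spaces and Path-Connected Homogeneous Spaces, *Trans. Amer. Math. Soc.* **367**, pp. 6387-6414.

Lovett, S. and Meka, R. (2015), Constructive Discrepancy Minimization by Walking on the Edges, *SIAM J. Comput.* **44**, pp. 1573-1582.

*Machine Learning-Derived Stochastic Quadrature Rules for High-Order, Multidimensional Spaces with Controlled Spatial Bias* (2026), arXiv:2612.29774.

Migliorati, G. and Nobile, F. (2022), Stable High-Order Randomized Cubature Formulae in Arbitrary Dimension, *J. Approx. Theory* **275**, 105706.

Neumayer, S., Schäfer, M. and Ullrich, T. (2026), Random Nodes with Positive Weights: Richter-Tchakaloff Rules and Optimal Positive Quadrature, arXiv:2610.32699.

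Puccetti, G., Wang, B. and Wang, R. (2013), Complete Mixability and Asymptotic Equivalence of Worst-Possible VaR and ES Estimates, *Insurance Math. Econom.* **53**, pp. 821-828.

Seymour, P. D. and Zaslavsky, T. (1984), Averaging Sets: A Generalization of Mean Values and Spherical Designs, *Adv. Math.* **52**, pp. 213-240.

Siegel, A. F. and O'Brien, F. (1985), Unbiased Monte Carlo Integration Methods with Exactness for Low Order Polynomials, *SIAM J. Sci. Stat. Comput.* **6**, pp. 169-181.

Wang, B. and Wang, R. (2011), The Complete Mixability and Convex Minimization Problems with Monotone Marginal Densities, *J. Multivariate Anal.* **102**, pp. 1344-1360.
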